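\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\title{When does a data-driven stable manifold keep the optimal control?\\ An Euler characteristic criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven stable manifold method of Chen and Zhu estimates a control system and its Jacobians separately, so its characteristic system is not Hamiltonian. We determine the initial states at which this matters. We consider analytic control-affine problems with a controllable linearization, a positive definite state cost that is nondegenerate at the origin, and a value function with bounded sublevel sets. No stable manifold is assumed to be a graph.

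If some connected component of the set of optimal trajectories from a state has nonzero Euler characteristic, then every model with small uniform error $\eta$ has a stable orbit from that state whose cost is within $O(\eta)$ of the optimum. Otherwise an arbitrarily small error in the drift Jacobian alone can remove every stable orbit whose cost is within a fixed margin of the optimum. The second case is confined to a null set of states. It never occurs in the plane, and in dimension three it occurs exactly when the optimal trajectories form a disjoint union of circles. For a three-dimensional polynomial system with an exactly Koopman-invariant dictionary, least squares on noisy data loses the optimal control at such a state with a probability that stays bounded away from zero as the sample size grows.
\end{abstract}

\section{Introduction}

The stable manifold method obtains an infinite-horizon optimal feedback from those orbits of the characteristic system of the Hamilton--Jacobi--Bellman (HJB) equation that converge to the equilibrium \cite{SvdS,Chen}. Chen and Zhu \cite{CZ} recently made the method data-driven. They apply extended dynamic mode decomposition (EDMD) to the plant augmented by a variational equation, and so estimate the vector fields and their Jacobians separately. An estimated Jacobian need not be the Jacobian of the estimated field. The learned characteristic system is therefore not Hamiltonian \cite[Remark 6.1]{CZ}. Their convergence theorem shows that this is harmless when the value function is $C^2$ and the exact and learned stable manifolds are graphs over the state space.

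Away from the equilibrium these hypotheses often fail. The stable manifold folds, a state may have several optimal trajectories, and one must select the cheapest sheet. We ask whether there is still a good sheet to select.

\begin{quote}
\emph{At which initial states does every sufficiently accurate data-driven stable manifold contain a nearly optimal orbit?}
\end{quote}

A Hamiltonian model always has such an orbit, because its own optimal control problem has a minimizer. A model with separately learned Jacobians minimizes nothing, and the answer turns out to depend on the topology of the set of optimal trajectories.

\subsection{Related Work}

The closest result is \cite[Theorem 6.1]{CZ}, which treats the graph case. Classical sensitivity theory allows general perturbations of the optimality system, but requires a coercive second variation and hence an isolated minimizer \cite{DH}. Cost bounds for controllers designed on an inexact model, such as \cite{MTR,Lin}, concern the optimal controller of that model. Multivalued stable manifolds are studied in \cite{OH}, and feedback synthesis from nonsmooth value functions in \cite{KV}, in both cases with known dynamics. McLachlan and Offen \cite{MO} showed that nonsymplectic integrators break umbilic bifurcations of Hamiltonian boundary value problems. Their results describe bifurcation diagrams near isolated solutions, whereas we study the survival of the whole set of minimizers.

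The topological principle that we use is old. Under suitable hypotheses, a component of fixed points can be removed by a small perturbation exactly when its index is zero \cite{ON}. The index of an attracting component is its Euler characteristic, a fact used in game theory in \cite{DR}. Variational perturbations, by contrast, always leave solutions near a compact nondegenerate critical manifold \cite{We}. Our work is to carry this principle over to an infinite-horizon problem with degenerate minimizers and only uniform bounds on the model error, and to show that an error in the Jacobian alone can realize the removal.

\subsection{Contributions}

Let $\Gamma(x_0)$ be the set of initial costates of the optimal trajectories from $x_0$. All results are under Assumptions 1 and 2 below, which are the hypotheses listed in the abstract. Model errors are measured in the uniform norms of \cite{CZ}.

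(1) We prove that the method is consistent at $x_0$, in the worst case over models, if and only if some component of $\Gamma(x_0)$ has nonzero Euler characteristic (Theorem \ref{t:criterion}). In that case the cost error of the best stable orbit is $O(\eta)$. Otherwise the worst-case error does not tend to zero, even if everything except the drift Jacobian is exact.

(2) We show that the method is consistent at every state when $n\le2$. For $n=3$ it is inconsistent at $x_0$ exactly when $\Gamma(x_0)$ is a disjoint union of topological circles (Theorem \ref{t:low}).

(3) We show that EDMD itself produces the failure (Theorem \ref{t:edmd}). For a polynomial plant with an invariant dictionary and Gaussian measurement noise, the failure probability at a given state tends to zero in even dimensions and stays bounded away from zero in odd dimensions $n\ge3$. If $n=3$ and only one block of the Jacobian is estimated, it tends to $1-1/\sqrt2$. With noiseless data and a nearly invariant dictionary, failure can be almost sure for large samples.

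The proof has three parts. Controllability lets us describe the orbits near $\Gamma(x_0)$ by an analytic generating function whose minimum set is $\Gamma(x_0)$. A degree argument, uniform in the horizon, then gives survival. For the converse we remove the critical points of the generating function by a field that is small and uniformly Lipschitz, and realize that field by a Jacobian error in a shell around the origin.

\subsection{Organization}
Section \ref{s:prelim} gives the setting and the basic estimates. Section \ref{s:gen} constructs the generating functions. Section \ref{s:criterion} proves the criterion, and Section \ref{s:example} applies it to EDMD.

\subsection{Notation}
We write $|\cdot|$ for Euclidean and operator norms, $Df$ for a Jacobian, and $\chi$ for the Euler characteristic. Constants $C$ may depend on the control problem, the domain and the state $x_0$, but never on the model.

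\section{Preliminaries}\label{s:prelim}

\subsection{The exact problem}
For $x\in\R^n$, $u\in\R^m$ and a matrix $W>0$, consider
\[
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty L(x,u)\,dt,\qquad L=q(x)+\tfrac12u^\top Wu .
\]
Let $V(x)\in[0,\infty]$ be the infimum of $J$ over trajectories starting at $x$. The following assumptions hold throughout.

\textbf{Assumption 1.} The maps $f,g,q$ are real analytic on $\R^n$, with $f(0)=0$, $q(0)=0$, $q>0$ elsewhere and $D^2q(0)>0$. The pair $(Df(0),g(0))$ is controllable.

\textbf{Assumption 2.} The set $\{V\le c\}$ is bounded for every finite $c$.

Assumption 2 holds if $q\ge1/C$, $|f|\le C|x|q$ and $|g|^2\le C|x|^2q$ for $|x|\ge1$. Indeed, a trajectory of finite cost then visits the unit ball, and $|\frac{d}{dt}\log|x||\le CL$ outside it.

Put $R=gW^{-1}g^\top$ and $H=p^\top f-\frac12p^\top Rp+q$. The characteristic system is
\begin{equation}\label{e:ham}
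\dot x=H_p(x,p),\qquad \dot p=-H_x(x,p),\qquad u=-W^{-1}g(x)^\top p .
\end{equation}
We recall some standard facts.

\begin{lemma}\label{l:standard}
(1) Near $0$, the function $V$ is analytic and solves $H(x,\nabla V)=0$. Moreover $D^2V(0)>0$, and $F=f-R\nabla V$ has a Hurwitz linearization.

(2) The sets $\{V\le c\}$ are compact and shrink to $\{0\}$ as $c\to0$. The set $\{V<\infty\}$ is open, and $V$ is locally Lipschitz on it.

(3) If $V(x_0)<\infty$, optimal trajectories from $x_0$ exist. Each lifts to a unique solution of \eqref{e:ham} that tends to $0$ and has $p=\nabla V(x)$ when $x$ is near $0$. The initial costates of these solutions form a compact set $\Gamma(x_0)$.
\end{lemma}

\begin{proof}
A trajectory of cost at most $c$ stays in the bounded set $\{V\le c\}$. On this set, outside any fixed ball around $0$, we have $q\ge1/C$ and $|\dot x|\le CL$. Hence trajectories of finite cost tend to $0$, and those of small cost stay near $0$. Lukes' theorem \cite{Lukes} gives an analytic stabilizing solution of the HJB equation near $0$, and the verification argument identifies it with $V$. This proves (1).

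Nearly optimal trajectories from $\{V\le c\}$ enter a prescribed small sublevel set within a fixed time and remain there. The problem thus reduces to a finite-horizon problem with free endpoint and smooth terminal cost $V$. The direct method gives existence and lower semicontinuity. Using the same control from nearby states gives openness and the Lipschitz bound. The maximum principle holds in normal form, with terminal costate $\nabla V$. The costates are bounded by Gronwall's inequality, and limits of optimal solutions are optimal.
\end{proof}

We call the solutions in (3) \emph{optimal orbits}. They satisfy $H=0$.

\subsection{Data-driven characteristic systems}
Fix $c_0>0$ and let $\Omega=\{V<c_0\}$. An \emph{$\eta$-model} is a tuple $\M=(\hat f,\hat g,\theta_0,\dots,\theta_m)$ of smooth maps such that, on $\Omega$,
\[
|\hat f-f|\le\eta|x|,\qquad |\hat g-g|\le\eta,\qquad |\theta_0-Df|\le\eta,\qquad |\theta_i-Dg_i|\le\eta\quad(1\le i\le m).
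\]
These are the bounds of \cite[Theorem 4.1]{CZ}. The approximate characteristic system of \cite{CZ} can be written as
\begin{equation}\label{e:model}
\dot x=\hat f+\hat gu,\qquad \dot p=-\Big(\theta_0+\sum_{i=1}^m u_i\theta_i\Big)^{\!\top}p-\nabla q,\qquad u=-W^{-1}\hat g^\top p .
\end{equation}
For $x\in\Omega$, bounded $p$ and $\eta\le1$, its vector field differs from that of \eqref{e:ham} by at most $C\eta|(x,p)|$.

A \emph{branch at $x$} is a solution $\gamma=(x(\cdot),p(\cdot))$ of \eqref{e:model} with $x(0)=x$, $x(t)\in\Omega$ for all $t\ge0$, and $\gamma(t)\to0$. Thus the branches at $x$ are the points of the data-driven stable manifold over $x$. Define
\[
J(\gamma)=\int_0^\infty L(x,u)\,dt,\qquad \Delta(\M,x)=\inf\{|J(\gamma)-V(x)|:\gamma\text{ is a branch at }x\},
\]
with $\inf\emptyset=\infty$. No rule for selecting a sheet can do better than $\Delta$. If $\hat f=f$ and $\hat g=g$, then $J(\gamma)$ is a true cost of the plant.

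\subsection{Basic estimates}
Near the origin put $r=p-\nabla V(x)$. This change of variables is canonical and gives $H=r^\top F-\frac12r^\top Rr$. Hence \eqref{e:ham} becomes
\begin{equation}\label{e:local}
\dot x=F(x)-R(x)r,\qquad \dot r=-DF(x)^\top r+O(|r|^2).
\end{equation}

\begin{lemma}\label{l:cone}
There are $c_1\in(0,c_0)$, $\rho,b>0$ and a norm $|\cdot|_*$ such that the following holds for small $\eta\ge0$, with $\NN=\{V(x)\le c_1,\ |r|_*\le\rho\}$. Suppose that an orbit of an $\eta$-model stays in $\NN$ from time $t_0$ to time $t_1$, and that either $r(t_1)=0$ or $t_1=\infty$. Then, on this interval,
\[
|r|\le C\eta|x|,\qquad \tfrac{d}{dt}V(x)\le-bV(x),\qquad \big|\tfrac{d}{dt}V(x)+L\big|\le C\eta|x|^2 .
\]
\end{lemma}

\begin{proof}
Choose a Euclidean norm $|\cdot|_*$ in which $-DF(0)^\top$ is strictly expanding, and put $\nu=\sqrt{V(x)}$. We have $\nabla V^\top F\le-q$. For small $c_1,\rho,b,\eta$ it follows that, almost everywhere,
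\[
\tfrac{d}{dt}|r|_*\ge2b|r|_*-C_1\eta\nu,\qquad \dot\nu\le-b\nu+C_1|r|_* .
\]
Let $\kappa=|r|_*-C_1\eta\nu/b$ and assume $C_1^2\eta\le b^2/2$. Where $\kappa>0$, these inequalities give $\dot\kappa\ge b\kappa/2$. This is incompatible with both alternatives for $t_1$. So $\kappa\le0$, and then $\dot\nu\le-b\nu/2$. The last estimate holds because $\dot x$ and $u$ differ by $O(\eta|x|)$ from their values under the optimal feedback.
\end{proof}

We take $c_1$ so small that the level sets $\{V=c\}$, $0<c\le c_1$, are analytic spheres. They are transverse to $F$.

\begin{lemma}\label{l:obs}
There is $\eps_0>0$ with the following property. Let $I$ be a time interval of length one, and let $\eta$, $\sup_I|x|$ and $\|u\|_{L^2(I)}$ be at most $\eps_0$. For $\lambda_0\in\{0,1\}$, every solution of $\dot\lambda=-(\theta_0+\sum u_i\theta_i)^\top\lambda-\lambda_0\nabla q$ satisfies
\[
\sup_I|\lambda|\le C\big(\|\hat g^\top\lambda\|_{L^2(I)}+\lambda_0\sup_I|x|\big).
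\]
\end{lemma}

\begin{proof}
By controllability, $\dot\lambda=-Df(0)^\top\lambda+h$ implies $\sup|\lambda|\le C(\|g(0)^\top\lambda\|_{L^2}+\|h\|_{L^1})$. In our case $\|h\|_{L^1}\le C\eps_0\sup|\lambda|+C\lambda_0\sup|x|$ and $|\hat g-g(0)|\le C\eps_0$. The terms containing $\eps_0$ are absorbed on the left.
\end{proof}

On $\Omega$ we have $q\ge|x|^2/C$, and the local Lipschitz constant of $V$ is at most $C|x|$. The velocities of the plant and the model differ by at most $\eta(|x|+|u|)$. Dynamic programming therefore gives, along every trajectory of $\dot x=\hat f+\hat gu$ in $\Omega$,
\begin{equation}\label{e:diss}
\tfrac{d}{dt}V(x)\ge-(1+C\eta)L(x,u)\quad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{l:compact}
Let $\eta_j\to0$ and $x_j\to x_0\in\Omega$. Let $\gamma_j$ be a branch at $x_j$ of an $\eta_j$-model, with $\limsup J(\gamma_j)\le V(x_0)$. Then $|\gamma_j(t)|\le Ce^{-bt/2}$ for large $j$, and a subsequence converges uniformly on $[0,\infty)$ to an optimal orbit from $x_0$.
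\end{lemma}

\begin{proof}
Let $J_j(t)$ be the cost of $\gamma_j$ after time $t$. Integrating \eqref{e:diss} over $[0,t]$ and over $[s,\infty)$ gives, uniformly in $s\ge t\ge0$,
\[
J_j(t)\le V(x_j(t))+o(1),\qquad V(x_j(s))\le(1+C\eta_j)J_j(t).
\]
Fix a small $c>0$. Since $q$ is bounded below on $\Omega\cap\{V\ge c\}$, each trajectory visits $\{V\le c\}$ before a time $T_c$ independent of $j$. For large $j$, both $J_j(T_c)$ and $\sup_{t\ge T_c}V(x_j(t))$ are then at most $3c$.

Since $\hat g^\top p_j=-Wu_j$, Lemma \ref{l:obs} shows that $\gamma_j(t)\in\NN$ for $t\ge T_c$ if $c$ is small. Lemma \ref{l:cone} gives the decay, and $r_j\to0$ on $[T_c,\infty)$. On $[0,T_c]$ the equation for $p_j$ is linear with coefficients bounded in $L^1$, so $p_j$ is bounded. A subsequence therefore converges uniformly to a solution of \eqref{e:ham}. This solution has cost at most $V(x_0)$, and $r=0$ for large $t$.
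\end{proof}

Arguing by contradiction, we obtain the following form of the lemma.
\begin{equation}\label{e:near}
\parbox{0.85\textwidth}{For each $\varrho>0$ there is $c>0$ such that, if $\eta\le c$ and $|x-x_0|\le c$, every branch at $x$ with $J<V(x)+c$ stays within $\varrho$ of some optimal orbit from $x_0$ for all $t\ge0$.}
\end{equation}

The next statement is the benchmark for the rest of the paper.

\begin{prop}[Hamiltonian models]\label{p:ham}
Let $x_0\in\Omega$. For small $\eta$, every $\eta$-model with $\theta_0=D\hat f$ and $\theta_i=D\hat g_i$ satisfies $\Delta(\M,x_0)\le C\eta$.
\end{prop}

\begin{proof}
Fix $c'\in(V(x_0),c_0)$. Drive the model by an optimal control of the plant for a fixed long time, and afterwards by the feedback $-W^{-1}g^\top\nabla V$. The resulting trajectory stays in $\{V\le c'\}$ and costs at most $V(x_0)+C\eta$.

By the direct method, some model trajectory from $x_0$ in $\{V\le c'\}$ has least cost $J$. It tends to $0$, and \eqref{e:diss} gives $V(x(t))\le(1+C\eta)J$ for all $t$. Hence $|J-V(x_0)|\le C\eta$ and the state constraint is inactive. Apply the maximum principle on $[0,t_1]$ with fixed endpoints. For large $t_1$, Lemma \ref{l:obs} with $\lambda_0=0$ excludes abnormal multipliers. It also shows that the normal multiplier is unique, hence independent of $t_1$. With $\lambda_0=1$ it shows that $p(t)\to0$. The minimizer thus lifts to a branch.
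\end{proof}

\section{Generating functions for the optimal orbits}\label{s:gen}

Fix $x_0\in\Omega$ and write $\Gamma=\Gamma(x_0)$. Let $(X,P)(t,p)$ solve \eqref{e:ham} with initial value $(x_0,p)$. Choose $T\ge1$ so that every optimal orbit from $x_0$ has $V(x(T))<c_1$, and $|x|+|u|<\eps_0$ on $[T-1,T]$. Where $V(X)<c_1$, define the analytic function
\[
\Phi(t,p)=\int_0^tL\,ds+V(X(t,p))-V(x_0).
\]
Then $\Phi\ge0$, with equality for $p\in\Gamma$. Since $L=H-P^\top\dot X$, the first variation formula reads
\begin{equation}\label{e:dPhi}
d\Phi=H\,dt-r^\top dX,\qquad r=P-\nabla V(X).
\end{equation}

If $x_0\ne0$, we also use a cross-section. Choose $c_2>0$ smaller than $V(X(T,p))$ for all $p\in\Gamma$, and put
\[
\Sigma=\{V=c_2\},\qquad \mathcal H=\{p:H(x_0,p)=0\}.
\]
On $\mathcal H$ we have $p^\top H_p=-L<0$. So $H_p\ne0$ there, and $\mathcal H$ is an analytic hypersurface containing $\Gamma$. For $p$ near $\Gamma$, the first time $\tau(p)>T$ at which $X(\cdot,p)$ meets $\Sigma$ is analytic in $p$. Put $\sigma(p)=X(\tau(p),p)$.

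\begin{lemma}\label{l:charts}
The map $X(T,\cdot)$ is a diffeomorphism from a neighborhood of $\Gamma$ in $\R^n$ onto an open subset of $\R^n$. If $x_0\ne0$, then $\sigma$ is a diffeomorphism from a neighborhood of $\Gamma$ in $\mathcal H$ onto an open subset of $\Sigma$.
\end{lemma}

\begin{proof}
1. We show that $\partial_pX(t,p)$ is invertible for $t\ge T$ and $p\in\Gamma$. Suppose that $\partial_pX(t,p)\zeta=0$. Let $(x_\eps,p_\eps)$ be the solution with initial costate $p+\eps\zeta$, and let $u_\eps$ be its control. The functional $I(u)=\int_0^tL+V(x(t))$ is smooth near $u_0$ in $L^2(0,t)$ and is minimized at $u_0$. By \eqref{e:dPhi},
\[
\tfrac{d}{d\eps}I(u_\eps)=-r^\top\partial_\eps x_\eps(t)=O(\eps^2).
\]
Thus the semidefinite form $I''(u_0)$ vanishes at $\partial_\eps u_\eps|_{\eps=0}$, and this vector lies in its kernel. Hence $I'(u_\eps)=O(\eps^2)$.

Now $I'(u_\eps)=Wu_\eps+g^\top\lambda_\eps=g^\top(\lambda_\eps-p_\eps)$, where $\lambda_\eps$ solves the adjoint equation along $(x_\eps,u_\eps)$ with $\lambda_\eps(t)=\nabla V(x_\eps(t))$. The difference $\lambda_\eps-p_\eps$ solves the homogeneous adjoint equation. Lemma \ref{l:obs} on $[T-1,T]$ shows that it is $O(\eps^2)$. At time $t$ this gives $\partial_pP(t,p)\zeta=0$. The linearized flow is invertible, so $\zeta=0$.

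2. Let $\zeta\in T_p\mathcal H$ lie in the kernel of $d\sigma$, and put $s=d\tau(\zeta)$. By Step 1, $(t,X)$ are coordinates near $(\tau(p),p)$. In these coordinates the tangent vector $(s,\zeta)$ is $(s,0)$. By \eqref{e:dPhi}, the Hessian of $\Phi$ takes the value $s\,dH(\zeta)=0$ on this vector. The Hessian is semidefinite, so the vector is in its kernel and $dr(s,\zeta)=0$. Hence $d(X,P)(s,\zeta)=0$. Transporting this identity back to time $0$ gives $s(H_p,-H_x)(x_0,p)+(0,\zeta)=0$. Since $H_p\ne0$, we get $s=0$ and $\zeta=0$.

3. Both maps are injective on $\Gamma$. Indeed, optimal orbits with the same image have the same costate $\nabla V$ there, so one is a time shift of the other. The shift is zero because $V$ decreases strictly along a nonconstant optimal orbit. Finally, a local diffeomorphism that is injective on a compact set is injective on a neighborhood of it.
\end{proof}

We can now define nonnegative analytic functions on open subsets of $\R^n$ and $\Sigma$ by
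\[
\phi(X(T,p))=\Phi(T,p),\qquad \psi(\sigma(p))=\Phi(\tau(p),p)\quad(p\in\mathcal H).
\]
Write $r^{\rm tan}$ for the component of $r$ tangent to $\Sigma$. By \eqref{e:dPhi},
\begin{equation}\label{e:grad}
\nabla\phi(X(T,p))=-r(T,p),\qquad \nabla\psi(\sigma(p))=-r^{\rm tan}(\tau(p),p).
\end{equation}
The zero sets of $\phi$ and $\psi$ are exactly the images of $\Gamma$. To see this, note that the gradient vanishes at a zero. For $\phi$ this says $r=0$. For $\psi$ it says that $r$ is normal to $\Sigma$, and then $r^\top F-\frac12r^\top Rr=0$ forces $r=0$ if the neighborhood is small. An orbit with $r=0$ and $\Phi=0$ is optimal.

We use the following classical results of \L ojasiewicz \cite{Lo1,Lo2,BM} and of Poincar\'e and Hopf \cite[Chapter 5]{Hirsch}.

\begin{lemma}\label{l:loj}
Let $\varphi\ge0$ be an analytic function on an analytic Riemannian manifold, with compact zero set. This set has finitely many components, each homeomorphic to a finite polyhedron. For a component $K$ and small $\eps>0$, let $K_\eps$ be the component of $\{\varphi\le\eps\}$ containing $K$.

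(1) $K_\eps$ is a compact manifold with boundary that deformation retracts onto $K$. On it, $\varphi\le C|\nabla\varphi|$ and $\dist(\cdot,K)\le C\varphi^\alpha$ for some $\alpha>0$.

(2) The total index of $\nabla\varphi$ on $K_\eps$ is $\chi(K)$. If $\chi(K)=0$, there is a smooth nowhere vanishing vector field on $K_\eps$ that equals $\nabla\varphi$ near the boundary.
\end{lemma}

For a component $K$ of $\Gamma$, let $N_K$ be the preimage under $X(T,\cdot)$ of such a neighborhood for $\phi$. We fix these sets so small that they are disjoint, and that the exact orbits starting in them lie over $\Omega$ on $[0,T]$ and in $\inte\NN$ at time $T$.

\begin{lemma}\label{l:gap}
(1) Let $\eta$ be small. Suppose that an orbit of an $\eta$-model starts at $(x,p)$, with $|x-x_0|\le\eta$ and $p\in N_K$, and satisfies the hypothesis of Lemma \ref{l:cone} with $t_0=T$. Then $\dist(p,K)\le C\eta^\alpha$. If $t_1=\infty$, the orbit is a branch and $|J-V(x)|\le C\eta$.

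(2) There is $c_*>0$ such that every $\eta$-model with $\eta\le c_*$ satisfies either $\Delta(\M,x_0)\le C\eta$ or $\Delta(\M,x_0)\ge c_*$.
\end{lemma}

\begin{proof}
By Gronwall's inequality, the orbit is within $C\eta$ of $(X,P)(\cdot,p)$ on $[0,T]$. Lemma \ref{l:cone} and \eqref{e:grad} give $|\nabla\phi(X(T,p))|\le C\eta$. By Lemma \ref{l:loj}, $\Phi(T,p)\le C\eta$ and $\dist(p,K)\le C\eta^\alpha$. If $t_1=\infty$, Lemma \ref{l:cone} shows that the orbit tends to $0$ and that its cost after time $T$ is $V(X(T,p))+O(\eta)$. Hence $J=V(x_0)+\Phi(T,p)+O(\eta)$, which proves (1). By \eqref{e:near}, part (1) applies to every branch at $x_0$ with $J<V(x_0)+c_*$ if $c_*$ is small. This proves (2).
\end{proof}

\section{The Euler characteristic criterion}\label{s:criterion}

Call $x_0\in\Omega$ \emph{robust} if some component of $\Gamma(x_0)$ has nonzero Euler characteristic, and \emph{fragile} otherwise. The origin is robust, since $\Gamma(0)=\{0\}$.

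\subsection{Survival of a component}

\begin{theorem}\label{t:survive}
Under Assumptions 1 and 2, let $K$ be a component of $\Gamma(x_0)$ with $\chi(K)\ne0$. There are $C,\alpha,\eta_0>0$ such that, if $\eta\le\eta_0$ and $|x-x_0|\le\eta$, every $\eta$-model has a branch at $x$ with
\[
\dist(p(0),K)\le C\eta^\alpha,\qquad |J-V(x)|\le C\eta .
\]
\end{theorem}

\begin{proof}
The model need not be $C^1$-close to the plant, so we avoid its local stable manifold and work on long finite horizons.

1. For $s\in[0,1]$ let $\M_s=(1-s)(f,g,Df,Dg_1,\dots,Dg_m)+s\M$, which is an $\eta$-model. Let $\gamma_{s,p}$ be its orbit from $(x_0+s(x-x_0),p)$, where $p\in N_K$. For small $\eta$, all the points $\gamma_{s,p}(T)$ lie in a fixed compact subset of $\inte\NN$. Fix $T'>T$, put $T_s=T+s(T'-T)$, and define
\[
\mathcal O=\{(s,p)\in[0,1]\times\inte N_K:\ \gamma_{s,p}([T,T_s])\subset\inte\NN\},\qquad \Psi(s,p)=r(\gamma_{s,p}(T_s)).
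\]
The set $\mathcal O$ is open in $[0,1]\times\R^n$, and $\Psi$ is continuous on it.

2. Suppose that $\Psi(s,p)=0$. By Lemma \ref{l:cone}, $V$ does not increase and $|r|\le C\eta$ on $[T,T_s]$. So this part of the orbit lies in a fixed compact subset of $\inte\NN$. By Lemma \ref{l:gap}, $p$ lies in a fixed compact subset of $\inte N_K$. Hence the zero set of $\Psi$ is a compact subset of $\mathcal O$. The smallness required of $\eta$ does not depend on $T'$.

3. It follows that the Brouwer degree of $\Psi(s,\cdot)$ on the slice of $\mathcal O$ is independent of $s$. For $s=0$ the slice is $\inte N_K$ and $\Psi(0,p)=-\nabla\phi(X(T,p))$. Since $N_K$ is connected, Lemmas \ref{l:charts} and \ref{l:loj} show that the degree is $\pm\chi(K)\ne0$. Thus $\Psi(1,\cdot)$ has a zero $p_{T'}\in N_K$.

4. Let $p$ be a limit point of $p_{T'}$ as $T'\to\infty$. The orbit $\gamma_{1,p}$ stays in $\NN$ for all $t\ge T$, and Lemma \ref{l:gap}(1) completes the proof.
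\end{proof}

\subsection{Loss of all nearly optimal branches}

\begin{theorem}\label{t:lose}
Under Assumptions 1 and 2, let $x_0$ be fragile. There is $c>0$ with the following property. For every $\eta>0$ there are a neighborhood $U$ of $x_0$ and an $\eta$-model with
\[
\hat f=f,\qquad \hat g=g,\qquad \theta_i=Dg_i\quad(1\le i\le m),\qquad \theta_0\text{ polynomial},
\]
such that every branch at every $x\in U$ has cost at least $V(x)+c$.
\end{theorem}

\begin{proof}
Let $\beta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Constants below do not depend on the small parameter $\eps$.

1. \emph{A small field with bounded derivative.} Restrict $\psi$ to a neighborhood of $\sigma(\Gamma)$ as in Lemma \ref{l:loj}. Every component of $\sigma(\Gamma)$ has Euler characteristic zero. So there is a nowhere vanishing tangent field $Y_\eps$ on this neighborhood that equals $\nabla\psi$ on $\{\psi\ge\eps\}$. Choose $\mu>0$ with $\|\mu Y_\eps\|_{C^1}\le\eps$, and put
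\[
v=\beta(\psi/\eps)\,(\mu Y_\eps-\nabla\psi),
\]
extended by zero to $\Sigma$. The field $\nabla\psi+v$ equals $\mu Y_\eps$ on $\{\psi\le\eps\}$, and is a positive multiple of $\nabla\psi$ elsewhere. Hence
\begin{equation}\label{e:nozero}
\nabla\psi+v\ne0\quad\text{on the domain of }\psi .
\end{equation}
Since $\psi\ge0$, we have $|\nabla\psi|^2\le C\psi$ near $\sigma(\Gamma)$. Therefore $|v|\le C\sqrt\eps$ and $|Dv|\le C$.

The field $F$ is transverse to $\Sigma$. By the implicit function theorem we can add a normal component to $v$ and obtain a smooth map $h_0:\Sigma\to\R^n$ with
\begin{equation}\label{e:h0}
h_0^{\rm tan}=v,\qquad H(x,\nabla V+h_0)=0,\qquad |h_0|\le C\sqrt\eps,\qquad |Dh_0|\le C .
\end{equation}

2. \emph{Extension inside $\Sigma$.} Give coordinates $(s,\xi)$ to the point reached from $\xi\in\Sigma$ after time $s$ along $F$. By \eqref{e:local}, a graph $r=h(x)$ is invariant under \eqref{e:ham} exactly when the residual
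\[
\mathcal E[h]=Dh\,(F-Rh)+DF^\top h+O(|h|^2)
\]
vanishes, where the last term is the negative of the remainder in \eqref{e:local}. For $0\le s\le1$ and $|h|\le1$,
\begin{equation}\label{e:res}
\mathcal E[h]=\partial_sh+O\big(|h|(1+|Dh|)\big).
\end{equation}
The exact orbits through the points $(\xi,\nabla V(\xi)+h_0(\xi))$ cross $\Sigma$ transversally. For a short time they fill an invariant graph $r=\tilde h(s,\xi)$. By \eqref{e:h0} and \eqref{e:res}, the bounds
\begin{equation}\label{e:hb}
|\tilde h|+|\partial_s\tilde h|\le C\sqrt\eps,\qquad |\partial_\xi\tilde h|\le C
\end{equation}
hold at $s=0$. After doubling $C$, they hold for $0\le s\le\delta$, with some $\delta=\delta(\eps)>0$.

Let $\vartheta:[0,\infty)\to[0,\delta]$ be smooth, with $\vartheta(s)=s$ near $0$ and $|\vartheta'|\le1$. Put $h(s,\xi)=\beta(3s)\tilde h(\vartheta(s),\xi)$. This defines a smooth map on $\{V\le c_2\}$ that vanishes near the origin, equals $\tilde h$ near $\Sigma$, and satisfies \eqref{e:hb}. Hence $|\mathcal E[h]|\le C\sqrt\eps$, and $\mathcal E[h]$ vanishes near $\Sigma$ and for $s\ge2/3$.

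3. \emph{The Jacobian error.} Put $\pi=\nabla V+h$, which is bounded away from zero for $0\le s\le1$. Define
\[
E=-\,\pi\,\mathcal E[h]^\top/|\pi|^2
\]
on this shell, and $E=0$ elsewhere. Then $E$ is smooth and $|E|\le C\sqrt\eps$. Let $\M_E$ be the model with $\theta_0=Df+E$ and all other entries exact. It adds the term $-E^\top p$ to $\dot r$, and $-E^\top\pi=\mathcal E[h]$. So the vector field of $\M_E$ is tangent to the graph $r=h(x)$ over $\{V\le c_2\}$.

4. \emph{No orbit follows an optimal one.} We claim that there is $\varrho>0$, independent of small $\eps$, such that no orbit of $\M_E$ with $x(0)=x_0$ stays within $\varrho$ of an optimal orbit for all $t\ge0$.

Suppose that $\gamma$ does. If $\varrho$ is small, then $V>c_2$ along $\gamma$ on $[0,T]$, and $\gamma(t)\in\NN$ for $t\ge T$. By Lemma \ref{l:cone}, $\gamma$ tends to $0$ and crosses $\Sigma$ exactly once, at a time $t_*$. For large $t$ it solves \eqref{e:ham}, so the same lemma with $\eta=0$ gives $r=0=h$. By Step 3 and uniqueness of solutions, $\gamma$ lies on the graph of $h$ for all $t\ge t_*$.

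On $[0,t_*]$ the orbit also solves \eqref{e:ham}. By \eqref{e:h0} and conservation of $H$, its initial costate $p$ lies in $\mathcal H$. It is close to $\Gamma$, and $t_*=\tau(p)$. Then \eqref{e:grad} and \eqref{e:h0} give $-\nabla\psi=v$ at $\sigma(p)$, contrary to \eqref{e:nozero}.

5. \emph{Conclusion.} Take $c$ from \eqref{e:near} for this $\varrho$. Given $\eta$, fix a small $\eps$ with $|E|\le\min(\eta,c)/2$. Choose polynomial matrices $\theta_0^j\to Df+E$ uniformly on $\bar\Omega$. If no large $j$ gave the required model, there would be $x_j\to x_0$ and branches $\gamma_j$ at $x_j$ of the $j$-th model with $J(\gamma_j)<V(x_j)+c$. By \eqref{e:near}, each $\gamma_j$ stays within $\varrho$ of an optimal orbit. Since $\Gamma$ is compact, a subsequence converges locally uniformly to an orbit of $\M_E$ of the kind excluded in Step 4.
\end{proof}

\subsection{The criterion and the role of the dimension}

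Let $\Delta_\eta(x)$ be the supremum of $\Delta(\M,x)$ over all $\eta$-models.

\begin{theorem}[Consistency criterion]\label{t:criterion}
Under Assumptions 1 and 2, let $x_0\in\Omega$. If $x_0$ is robust, then $\Delta_\eta(x_0)=O(\eta)$ as $\eta\to0$. If $x_0$ is fragile, then $\inf_{\eta>0}\Delta_\eta(x_0)>0$. On a compact subset of $\Omega$, we have $\Delta_\eta\to0$ uniformly if and only if all its points are robust.
\end{theorem}

\begin{proof}
The pointwise statements follow from Theorems \ref{t:survive} and \ref{t:lose}. Given $\eps>0$, Theorem \ref{t:survive} provides for each robust point a number $\eta>0$ such that $\Delta_\eta\le\eps$ on the ball of radius $\eta$ around it. Since $\Delta_\eta$ is monotone in $\eta$, a finite subcover gives the uniform statement.
\end{proof}

\begin{theorem}\label{t:low}
Under Assumptions 1 and 2, every state in $\Omega$ is robust if $n\le2$. If $n=3$, a state $x_0$ is fragile if and only if $\Gamma(x_0)$ is a disjoint union of topological circles.
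\end{theorem}

\begin{proof}
Let $x_0\ne0$. The set $\Gamma$ is homeomorphic to the compact analytic subset $\sigma(\Gamma)$ of $\Sigma\cong S^{n-1}$. For $n=1$ it is finite.

1. We show that $\sigma(\Gamma)\ne\Sigma$ when $n\ge2$. Suppose otherwise, and let $V(x)=V(x_0)$. An optimal orbit from $x$ meets $\Sigma$ with costate $\nabla V$, so it is a time shift of an optimal orbit from $x_0$. Both have spent the cost $V(x_0)-c_2$ on reaching $\Sigma$. Hence the shift is zero and $x=x_0$. The nonempty bounded open set $\{V<V(x_0)\}$ would then have a single boundary point, which is impossible.

2. It follows that $\sigma(\Gamma)$ has dimension at most $n-2$. For $n=2$ it is finite, and each component has $\chi=1$. For $n=3$ it is a finite graph, and all vertex degrees are even by Sullivan's theorem on real analytic sets \cite{Su}. A component $K$ other than a point thus has all degrees at least $2$. Its Euler characteristic $\sum_v(1-\frac12\deg v)$ vanishes exactly when all degrees equal $2$, that is, when $K$ is a circle.
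\end{proof}

\begin{remark}
Each $p\in\Gamma(x_0)$ is a supergradient of $V$, as one sees by using the same control from nearby states. So $\Gamma(x_0)$ is a single point wherever $V$ is differentiable, and the fragile states form a null set. In particular, Theorem \ref{t:lose} does not contradict \cite{CZ}, where $V$ is assumed to be $C^2$. The neighborhood $U$ in that theorem depends on the model.
\end{remark}

\section{Failure of EDMD in a polynomial example}\label{s:example}

The error in Theorem \ref{t:lose} was built for the purpose. We now show that least squares produces such errors by itself. Let $x=(z,w)\in\R^k\times\R$ and consider
\begin{equation}\label{e:example}
\dot z=-z+u_z,\qquad \dot w=-|z|^2+u_w,\qquad L=\tfrac12(|x|^2+|u|^2).
\end{equation}
This is a rotationally symmetric variant of a standard example with a finite Koopman-invariant subspace \cite{BBPK}. Assumptions 1 and 2 hold. Fix $x_0=(0,a)$ with $a\ge6$, and take $c_0>a^2/2$.

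\subsection{The optimal orbits}

\begin{lemma}\label{l:example}
We have $V(x_0)<a^2/2$. Every optimal orbit from $x_0$ has the form $z=\zeta(t)e$, $p_z=-(\dot\zeta+\zeta)e$, with $|e|=1$ and $\zeta\not\equiv0$. The state $x_0$ is fragile if and only if $k$ is even.
\end{lemma}

\begin{proof}
Among trajectories with $z\equiv0$ the least cost is $a^2/2$. The trajectory $z=\eps te^{-t}e_1$, $w=ae^{-t}$, with $e_1$ a unit vector, has cost
\[
\tfrac12a^2+\eps^2\big(\tfrac38-\tfrac{2a}{27}\big)+O(\eps^4),
\]
which is smaller for small $\eps\neq0$. System \eqref{e:ham} contains the equations
\begin{equation}\label{e:zp}
\dot z=-z-p_z,\qquad \dot p_z=p_z+(2p_w-1)z .
\end{equation}
Since $z(0)=0$, both $z$ and $p_z$ remain multiples of $p_z(0)$. For an optimal orbit this vector must be nonzero. Thus $\Gamma$ is an $O(k)$-invariant compact subset of the sphere $\mathcal H=\{|p|=a\}$ that avoids the poles $p_z=0$. For $k\ge2$ each component is the product of $S^{k-1}$ with a point or an interval, so $\chi=1+(-1)^{k-1}$. The case $k=1$ is covered by Theorem \ref{t:low}.
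\end{proof}

For every skew-symmetric $k\times k$ matrix $S$, the angular momentum $\ell_S=p_z^\top Sz$ is conserved by \eqref{e:zp}. Along any branch at $x_0$, of any model, it vanishes at $t=0$ and at $t=\infty$. When $k$ is even, fix a skew-symmetric $S_0$ with $S_0^2=-I$.

\begin{prop}\label{p:explicit}
Let $k$ be even and $\beta_1\ne\beta_2$. Consider the model
\[
\hat f=f+\beta_1(S_0z,0),\qquad \hat g=I,\qquad \theta_0=Df+\beta_2\diag(S_0,0),\qquad \theta_i=0\quad(i\ge1).
\]
It has exactly one branch at $x_0$. This branch has $z\equiv0$ and cost $a^2/2$.
\end{prop}

\begin{proof}
The model adds $\beta_1S_0z$ and $\beta_2S_0p_z$ to the two equations in \eqref{e:zp}. Hence
\begin{equation}\label{e:torque}
\dot\ell_{S_0}=(\beta_2-\beta_1)\,p_z^\top z=-(\beta_2-\beta_1)\big(|z|^2+\tfrac12\tfrac{d}{dt}|z|^2\big).
\end{equation}
Integrating along a branch gives $\int_0^\infty|z|^2dt=0$. So $z\equiv p_z\equiv0$. The remaining equations $\dot w=-p_w$, $\dot p_w=-w$ give $w=p_w=ae^{-t}$.
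\end{proof}

\begin{remark}
The loss can be an arbitrarily large factor. Put $t_1=a^{-1/3}$, and take $u_w=0$ and $z=\sqrt{2a/t_1}\,\sin(\pi t/t_1)e_1$ on $[0,t_1]$. This trajectory reaches the origin at time $t_1$ and shows that $V(x_0)\le a+\frac12(1+\pi^2)a^{5/3}$.
\end{remark}

\subsection{An open set of harmful errors}

Let $\mathcal Z$ be a finite-dimensional space of smooth tuples $Z=(\delta f,\delta g,\delta\theta_0,\dots,\delta\theta_m)$ with $\delta f(0)=0$. Let $\M(Z)$ be the exact model plus $Z$. Let $G_Z$ be the derivative at $\eps=0$ of the vector field \eqref{e:model} of $\M(\eps Z)$. For an optimal orbit $\gamma$ from $x_0$, define the Melnikov-type integral
\[
\omega(Z,\gamma,S)=\int_0^\infty (d\ell_S\cdot G_Z)(\gamma(t))\,dt .
\]
Let $\mathcal B$ be the set of $Z$ such that, for every optimal $\gamma$, some $S$ has $\omega(Z,\gamma,S)\ne0$. It is open because $\Gamma$ is compact.

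\begin{lemma}\label{l:melnikov}
Let $\mathcal K\subset\mathcal B$ be compact. For all small $\eps>0$ and all $Z\in\mathcal K$, we have $\Delta(\M(\eps Z),x_0)\ge c_*$.
\end{lemma}

\begin{proof}
Suppose that this fails along sequences $\eps_j\to0$ and $Z_j\to Z\in\mathcal K$. By Lemmas \ref{l:gap}(2) and \ref{l:compact}, after passing to a subsequence, there are branches $\gamma_j$ that converge to an optimal orbit $\gamma$ with a uniform exponential bound. For every $S$ we have $\int_0^\infty\frac{d}{dt}\ell_S(\gamma_j)\,dt=0$, and the exact vector field contributes nothing to the integrand. Dividing by $\eps_j$ and using dominated convergence gives $\omega(Z,\gamma,S)=0$ for all $S$. This contradicts $Z\in\mathcal B$.
\end{proof}

For a $k\times k$ matrix $E$, let $Z_E$ have $\delta\theta_0=\diag(E,0)$ and all other entries zero. By Lemma \ref{l:example},
\[
\omega(Z_E,\gamma,S)=-\int_0^\infty p_z^\top ESz\,dt=e^\top ESe\int_0^\infty\zeta^2dt .
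\]
The vectors $Se$ fill $e^\perp$, so this vanishes for all $S$ only if $e$ is an eigenvector of $E^\top$. Hence
\begin{equation}\label{e:eig}
E\text{ has no real eigenvalue}\ \Longrightarrow\ Z_E\in\mathcal B .
\end{equation}

\subsection{Least squares estimates}

Since $g$ is constant, the augmented system of \cite{CZ} consists of \eqref{e:example} and $\dot y=Df(x)y$. Its auxiliary input $v$ has no effect. The spaces
\[
\mathbb V_x=\operatorname{span}\{1,z_1,\dots,z_k,w,|z|^2\},\qquad \mathbb V_y=\operatorname{span}\{y_1,\dots,y_{k+1},z^\top y_z\}
\]
are invariant for every constant input.

For the zero input and for each unit input $(u,v)$, draw $d$ independent samples. In each, $x$ is uniform on a ball $\{|x|\le\rho_0\}\supset\Omega$, and $y$ is independent of $x$ and uniform on $[-1,1]^{k+1}$. Regress $\dot x$ on $\mathbb V_x$, omitting the constant for the zero input, and regress $\dot y$ on $\mathbb V_y$. The zero input gives $\hat f$ and $\theta_0y$. Subtracting these from the fits for the unit inputs $u_i=1$ and $v_i=1$ gives $\hat g_i$ and $\theta_iy$. This is the estimator of \cite{CZ} with its block structure imposed. Call the model $\M_d$, and let $\mathcal F_d$ be the failure event $\{\Delta(\M_d,x_0)\ge c_*\}$.

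\begin{theorem}\label{t:edmd}
Consider \eqref{e:example} at $x_0=(0,a)$, $a\ge6$.

(1) Suppose that the measurements of $\dot x$ and $\dot y$ carry independent $N(0,s^2I)$ errors, with $s>0$. Then the model error is of order $d^{-1/2}$ in probability. If $k$ is odd, $\Pr(\mathcal F_d)\to0$. If $k$ is even, $\liminf_{d\to\infty}\Pr(\mathcal F_d)>0$.

(2) With the same noise, suppose that only the upper left $k\times k$ block of $\theta_0$ is estimated, by regressing $\dot y_z$ on $y_z$, and that everything else is exact. Then $\Pr(\mathcal F_d)$ tends to the probability that a $k\times k$ matrix of independent standard Gaussians has no real eigenvalue. For $k=2$ the limit is $1-1/\sqrt2$.

(3) Let $k=2$, add the term $\eps|z|^2S_0z$ to $\dot z$, and use noiseless data with the same dictionary. The value function is unchanged. For every small $\eps>0$, almost surely for all large $d$, $\M_d$ is a $C\eps$-model of this plant and $\mathcal F_d$ occurs.
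\end{theorem}

\begin{proof}
1. Let $\mathcal Z$ be the space of all tuples that the regressions can return. The exact model belongs to it. By the central limit theorem for least squares, $\M_d=\M(d^{-1/2}Z_d)$, where $Z_d$ converges in law to a nondegenerate Gaussian vector in $\mathcal Z$. For odd $k$, apply Lemma \ref{l:example} and Theorem \ref{t:criterion}. For even $k$, \eqref{e:eig} gives $Z_{S_0}\in\mathcal B$, so $\mathcal B$ contains a closed ball. The probability that $Z_d$ lies in this ball has a positive limit, and Lemma \ref{l:melnikov} applies.

2. Here $\M_d=\M(Z_{E_d})$, and $\sqrt d\,E_d$ converges in law to $\sqrt3\,s$ times a standard Gaussian matrix. The matrices without real eigenvalues form an open set. Its boundary is null, because the discriminant of the characteristic polynomial vanishes there. Exhausting this set by compact sets and using \eqref{e:eig} and Lemma \ref{l:melnikov} gives the lower bound for the limit.

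For the upper bound, suppose that $E_d^\top e=\lambda e$ with $\lambda$ real and $|e|=1$. The subspace on which $z,p_z\in\R e$ is invariant under \eqref{e:model}. The restriction is the characteristic system of a $|\lambda|$-model of \eqref{e:example} with $k=1$. By Lemma \ref{l:example}, $V(x_0)$ does not depend on $k$. Theorems \ref{t:criterion} and \ref{t:low} then give $\Delta(\M_d,x_0)\le C|E_d|$ when $E_d$ is small. Since $E_d\to0$ in probability, the upper bound follows.

A $2\times2$ matrix has no real eigenvalue exactly when
\[
(E_{11}-E_{22})^2+(E_{12}+E_{21})^2<(E_{12}-E_{21})^2 .
\]
In the Gaussian case the three brackets are independent and identically distributed. The event is a double cone in $\R^3$ of half-angle $\pi/4$, and has probability $1-\cos(\pi/4)$. The probabilities for general $k$ were computed by Edelman \cite{Ed}.

3. Multiplying $z$ and $u_z$ by $\exp(-\eps S_0\int_0^t|z|^2)$ maps the trajectories of the new plant bijectively to those of \eqref{e:example} and preserves the cost. So the value functions agree.

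Least squares is linear in the measurements and exact for $\eps=0$. Hence $\M_d=\M(\eps Z_d)$, with $Z_d$ independent of $\eps$. By the law of large numbers, $Z_d$ converges almost surely to a tuple $Z_\infty$ given by $L^2$ projections. For the uniform law on the ball in $\R^3$ we have $\mathbb E|z|^2=\frac25\rho_0^2$ and $\mathbb E|z|^4=\frac8{35}\rho_0^4$. By parity and rotational symmetry, the only nonzero entries of $Z_\infty$ are
\begin{align*}
\delta f&=\frac{\mathbb E|z|^4}{\mathbb E|z|^2}\,(S_0z,0)=\tfrac47\rho_0^2\,(S_0z,0),\\
\delta\theta_0&=\diag\big(\mathbb E[\,|z|^2S_0+2S_0zz^\top],0\big)=\tfrac45\rho_0^2\diag(S_0,0).
\end{align*}
By \eqref{e:torque}, $\omega(Z_\infty,\gamma,S_0)=-\frac8{35}\rho_0^2\int_0^\infty\zeta^2dt\ne0$ for every optimal $\gamma$. Thus $Z_\infty\in\mathcal B$, and we apply Lemma \ref{l:melnikov} to a closed ball around $Z_\infty$.
\end{proof}

\section{Conclusion}

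Learning the Jacobians separately removes the variational principle that guarantees a nearly optimal orbit on the stable manifold. Under Assumptions 1 and 2, the guarantee survives at a state exactly when some component of its set of optimal trajectories has nonzero Euler characteristic. Planar examples, such as the van der Pol problem used in \cite{CZ}, cannot reveal the difference. In dimension three a rotational symmetry is enough to expose it, and more data need not help. By Proposition \ref{p:ham}, the failure disappears for accurate models whose Jacobians are the derivatives of their vector fields.

\begin{thebibliography}{99}

\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{BBPK} S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. \emph{PLoS ONE}, 11:e0150171, 2016.

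\bibitem{Chen} G. Chen. Deep neural network approximations for the stable manifolds of the Hamilton--Jacobi equations. arXiv:2007.15350.

\bibitem{CZ} G. Chen and G. Zhu. Data-driven optimal control via Koopman operators and Hamilton--Jacobi--Bellman equations. arXiv:2608.11808, 2026.

\bibitem{DR} S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. \emph{J. Econom. Theory}, 113:51--75, 2003.

\bibitem{DH} A. L. Dontchev and W. W. Hager. Lipschitzian stability in nonlinear control and optimization. \emph{SIAM J. Control Optim.}, 31:569--603, 1993.

\bibitem{Ed} A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.}, 60:203--232, 1997.

\bibitem{Hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981.

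\bibitem{Lin} Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun. Characterizing robustness in nonlinear optimal control: from stability to optimality. arXiv:2607.07570, 2026.

\bibitem{Lo1} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, 1963.

\bibitem{Lo2} S. \L ojasiewicz. Triangulation of semi-analytic sets. \emph{Ann. Scuola Norm. Sup. Pisa}, 18:449--474, 1964.

\bibitem{Lukes} D. L. Lukes. Optimal regulation of nonlinear dynamical systems. \emph{SIAM J. Control}, 7:75--100, 1969.

\bibitem{MTR} H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.

\bibitem{MO} R. I. McLachlan and C. Offen. Preservation of bifurcations of Hamiltonian boundary value problems under discretisation. arXiv:1804.07468.

\bibitem{ON} B. O'Neill. Essential sets and fixed points. \emph{Amer. J. Math.}, 75:497--509, 1953.

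\bibitem{OH} H. M. Osinga and J. Hauser. The geometry of the solution set of nonlinear optimal control problems. \emph{J. Dynam. Differential Equations}, 18:881--900, 2006.

\bibitem{SvdS} N. Sakamoto and A. J. van der Schaft. Analytical approximation methods for the stabilizing solution of the Hamilton--Jacobi equation. \emph{IEEE Trans. Automat. Control}, 53:2335--2350, 2008.

\bibitem{Su} D. Sullivan. Combinatorial invariants of analytic spaces. In \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192. Springer, 1971.

\bibitem{We} A. Weinstein. Bifurcations and Hamilton's principle. \emph{Math. Z.}, 159:235--248, 1978.

\end{thebibliography}

\end{document}
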